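# The Minimax Rate of Differentially Private Model Training with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-differentially private (semi-DP) algorithm receives $n$ i.i.d. samples, of which $m$ are public, and must protect only the others. Lowy, Li, Huang and Razaviyayn studied mean estimation and stochastic convex optimization (SCO) in this model. They showed that, under approximate privacy and up to logarithms, it is optimal either to discard the private data or to privatize all the data. They conjectured the same for pure privacy. We address two questions: *1. What is the minimax error up to absolute constants? 2. Can public data strengthen the privacy guarantee of a general training algorithm?*

For the first, put $N=n\varepsilon$ and $R=N^2/(d(N+m))$. For all $d$, $m$, $\varepsilon\le1$ and $0\le\delta\le n^{-2}$, we prove that the minimax squared error of mean estimation on the unit ball of $\mathbb R^d$ has order
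$$\frac1n+\min\Big\{1,\ \frac{d^2}{N^2},\ \frac{d\ln(e/\delta)}{N^2},\ \frac1m\cdot\frac{\ln(1+R)}{R}\Big\}.$$
The conjecture is therefore false: combining the two samples can beat both baselines by a polynomial factor. For the second, we show that adaptive Gaussian sum queries can be simulated under *pure* semi-DP, with $(1+N/m)\ln n$ taking the place of $\ln(1/\delta)$. This determines the rate of SCO up to a factor $\sqrt{\ln n}$ in general, and up to constants when $R=O(1)$ or $R\ge n^{\Omega(1)}$.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a trained model reveals about any one person. Its cost in accuracy grows with the dimension, and public data is a natural resource for reducing that cost. An algorithm that uses public data should be measured against two *naïve baselines*: an optimal non-private algorithm on the public sample alone, and an optimal DP algorithm on the whole sample.

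Write $m=n_{\rm pub}$, $n=n_{\rm priv}+n_{\rm pub}$ and $N=n\varepsilon$. For mean estimation on the unit ball, the better baseline has squared error of order at most
$$\min\Big\{\frac1m,\ \frac1n+\frac{d\min\{d,\ln(e/\delta)\}}{N^2}\Big\}.\tag{1}$$
The corresponding excess risk for SCO is the square root of (1).

The main theorems of Lowy, Li, Huang and Razaviyayn [LLHR24] show that, for $\delta>0$, these rates are optimal up to factors logarithmic in $n$, $d$ and $1/\delta$. For $\delta=0$ they prove optimality when $m\lesssim N/d$ or $d\lesssim1$, and they conjecture that this restriction can be dropped. Ullah, Menart, Bassily, Guzmán and Arora [UMBGA24] sharpen the bounds for $\delta>0$ and settle $\delta=0$ when $d\gtrsim N$. Between these regimes, the known bounds for pure privacy differ polynomially.

> **Question 1.** What is the minimax error, up to absolute constants, for every dimension and every amount of public data?

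**Contribution 1: The Rate of Semi-DP Mean Estimation.** Theorem 1 shows that the correct rate comes from replacing $1/m$ in (1) by
$$\frac1m\cdot\frac{\ln(1+R)}R,\qquad R:=\frac{N^2}{d(N+m)}.$$
Both the lower and the upper bound are new; see Table 1. For example, take $\varepsilon=1$, $\delta=0$ and $d=m\asymp n^{2/3}$. Both baselines have squared error of order $n^{-2/3}$, whereas the minimax error has order $(\ln n)/n$.

| Source | Type | Bound | Conditions |
|---|---|---|---|
| Baselines | upper | (1) | none |
| [LLHR24] | lower | $\min\{1/m,\,1/n+d/N^2\}$, up to logs | symmetric estimators, $\varepsilon\lesssim1/\ln(nd)$, $\delta\ll1/n_{\rm priv}$ |
| [LLHR24] | lower | (1) | $\delta=0$, and $m\lesssim N/d$ or $d\lesssim1$ |
| [UMBGA24] | lower | $\min\{1/m,\,1/n+d/N^2\}$ | $\delta\le1/(16nd)$ |
| [UMBGA24] | lower | (1) | $d\gtrsim N$, with $m$ restricted if $\delta>0$ |
| **Theorem 1** | both | $\frac1n+\min\{1,\frac{d\min\{d,\ln(e/\delta)\}}{N^2},\frac{\ln(1+R)}{mR}\}$ | $0\le\delta\le n^{-2}$ |

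*Table 1: Squared error of semi-DP mean estimation for $\varepsilon\le1$.*

Training a model requires many adaptively chosen mean estimates, and pure privacy composes poorly. Our second question concerns this obstacle.

> **Question 2.** Does the gain from public data extend to general training algorithms?

**Contribution 2: Public Data as a Substitute for $\delta$.** Theorem 3 applies to any algorithm that accesses its data through sums with Gaussian noise. This includes full-batch clipped gradient descent on a non-convex loss. If the noise is calibrated as though $\ln(1/\delta)$ were $C(1+N/m)\ln n$, then a pure $\varepsilon$-semi-DP algorithm reproduces the whole transcript up to total variation $O(1/n)$. The overhead depends on neither the dimension nor the number of rounds. Theorem 4 deduces the rate of SCO, which also beats both baselines polynomially.

### 1.1 Techniques and Challenges

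**Lower bounds:** The packing instance of [LLHR24] has one atom of mass about $d/N$. A public sample of size $m\gg N/d$ contains that atom. We instead hide many lighter atoms in orthogonal blocks. When $m\le N$, we use atoms that the public sample misses by chance, and we correlate the atoms so that the visible ones nearly cancel. When $m\ge N$, we hide a small excess of mass in a uniform background. When $d\gg N$, we apply fingerprinting to the atoms of the distribution.

**Algorithms:** The public sample certifies directions in which the data has light tails, and in those directions private points can be clipped aggressively. This gives an accurate estimate in a norm determined by the public data. A recursion through random projections turns it into an accurate estimate in $\ell_2$. For Theorem 3, we write the Gaussian log-likelihood as a minimum over a dual variable. We clip each sample's contribution and let the public samples constrain that variable. A margin bound shows that, on typical transcripts, the clipping does not lower the minimum.

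### 1.2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B^d$ for its unit ball. For a random variable $Z$, let $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. The map $\operatorname{clip}_\tau$ is the projection of $\mathbb R$ onto $[-\tau,\tau]$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only absolute constants, and $1/0=\infty$. Throughout, $\varepsilon\in(0,1]$ and
$$\ell:=\ln(e+R),\qquad\kappa:=\Big(1+\frac Nm\Big)\ell,\qquad\text{so that}\qquad\frac{d\kappa}{N^2}=\frac{\ell}{mR}.\tag{2}$$

**Definition (Semi-DP [BNS13, ABM19]).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-semi-DP* if $\Pr(\mathcal A(X)\in E)\le e^\varepsilon\Pr(\mathcal A(X')\in E)+\delta$ for every event $E$ and all data sets $X,X'$ that differ in one private sample. We say *$\varepsilon$-semi-DP* when $\delta=0$.

Our algorithms work in the *random-split model*. Here $x_1,\dots,x_n$ are fixed, and the set $J\subseteq[n]$ of public indices is a uniformly random $m$-subset. Privacy must hold for every $J$, while accuracy is averaged over $J$. Shuffling an i.i.d. sample makes $J$ uniform and independent of $(x_1,\dots,x_n)$. Guarantees in this model therefore transfer to i.i.d. data.

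### 1.3 Roadmap

Sections 2.1 and 2.2 treat mean estimation, Section 2.3 the simulation theorem, and Section 2.4 SCO. Appendix A discusses related work and the origins of our tools. Appendix B contains all proofs, and Appendix C lists limitations.

## 2 Optimal Semi-DP Model Training

### 2.1 Optimal Semi-DP Mean Estimation

Let $\mu_P$ be the mean of a distribution $P$ on $\mathbb B^d$, and let
$$\mathcal M:=\inf_{\mathcal A}\sup_P\ \mathbb E_{X\sim P^n}\|\mathcal A(X)-\mu_P\|^2,$$
where $\mathcal A$ ranges over all $(\varepsilon,\delta)$-semi-DP estimators. For $\lambda\in[1,\infty]$ define
$$\Psi(\lambda):=\frac1n+\min\Big\{1,\ \frac{d\min\{d,\lambda\}}{N^2},\ \frac1m\cdot\frac{\ln(1+R)}R\Big\}.$$

**Theorem 1.** *For all $n,d\ge1$, $0\le m\le n$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/n]$,*
$$c\,\Psi\Big(\ln\frac e{n\delta}\Big)\le\mathcal M\le C\,\Psi\Big(\ln\frac e\delta\Big).$$
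*In particular, $\mathcal M\asymp\Psi(\ln(e/\delta))$ for all $0\le\delta\le n^{-2}$.*

The case $m=0$ gives the error of the best fully private estimator. Substituting parameters yields two separations.

**Corollary 2.**

1. *If $\varepsilon=1$, $\delta=0$ and $d\asymp m\asymp n^{2/3}$, both baselines have error $\Theta(n^{-2/3})$, but $\mathcal M\asymp(\ln n)/n$.*
2. *If $\varepsilon=1/\ln n$, $\delta=n^{-2}$, $m\asymp n/\ln n$ and $d\asymp n/\ln^2n$, both baselines have error $\Theta((\ln n)/n)$, but $\mathcal M\asymp(\ln\ln n)/n$.*

The first part refutes the conjecture of [LLHR24]. The second shows that the baselines can lose an unbounded factor even when $\delta$ is inverse polynomial.

### 2.2 An Estimator that Beats Both Baselines

Let $m\ge1$. The public samples define a compact symmetric set and a norm:
$$\mathcal Y:=\Big\{y\in\mathbb R^d:\ \|y\|^2\le d,\ \ \frac1m\sum_{j\in J}e^{\langle y,x_j\rangle^2/4}\le2\Big\},\qquad\|u\|_*:=\sup_{y\in\mathcal Y}\langle y,u\rangle.$$
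Since $\mathbb B^d\subseteq\mathcal Y$, we have $\|u\|_*\ge\|u\|$. Put $\tau=8\sqrt\kappa$ and, with $g\sim\mathcal N(0,I_d)$,
$$\widehat\mu(y):=\mathbb E_g\Big[\frac1n\sum_{i=1}^n\operatorname{clip}_\tau(\langle y+g,x_i\rangle)+\frac1m\sum_{j\in J}(\mathrm{id}-\operatorname{clip}_\tau)(\langle y+g,x_j\rangle)\Big].$$
The second sum uses public data to estimate what clipping removes from the first. The subroutine $\mathsf{Coarse}(x,J,\varepsilon)$ samples $\theta\in\mathbb R^d$ from the density proportional to
$$\exp\Big(-\frac N{4\tau}S(\theta)\Big),\qquad S(\theta):=\sup_{y\in\mathcal Y}|\langle y,\theta\rangle-\widehat\mu(y)|.$$

**Algorithm 1: $\mathsf{Est}(x,J,\varepsilon)$.** Each call computes $N,R,\ell,\kappa$ from its own dimension and privacy budget.

1. If $d\le2^{15}\ell$, return $\bar x=\frac1n\sum_ix_i$ plus i.i.d. Laplace noise of scale $2\sqrt d/N$ in each coordinate.
2. Let $\widehat\theta=\mathsf{Coarse}(x,J,\varepsilon/2)$.
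3. Let $k=\lfloor d/2^{12}\rfloor$, and draw $G\in\mathbb R^{k\times d}$ with i.i.d. $\mathcal N(0,1/k)$ entries. Let $x_i'$ be the projection of $Gx_i$ onto $2\mathbb B^k$, and let $r_i=Gx_i-x_i'$.
4. Let $z=2\,\mathsf{Est}(x'/2,J,\varepsilon/2)+\frac1m\sum_{j\in J}r_j$.
5. Let $\rho=\sup_{\|u\|_*\le1}\big|\|Gu\|-\|u\|\big|$. Return the least-norm minimizer of $\|G\theta-z\|+\rho\|\theta-\widehat\theta\|_*$.

### 2.3 Pure Semi-DP Simulation of Gaussian Mechanisms

A *$\sigma$-Gaussian query algorithm* produces a transcript $y=(y_1,\dots,y_T)\in\mathbb R^K$ by
$$y_t=\sum_{i=1}^n\phi_t(x_i;y_{<t})+\xi_t.$$
The $\xi_t$ are independent standard Gaussian vectors. The measurable vector-valued queries satisfy $\|\phi_t\|\le\sigma_t$ everywhere, with $\sum_t\sigma_t^2\le\sigma^2$. The data universe is arbitrary.

**Algorithm 2.** Put $\eta=\varepsilon/16$ and $\Phi_i(y)=(\phi_t(x_i;y_{<t}))_{t\le T}\in\mathbb R^K$. Sample $y$ from the density proportional to $e^{H(y)}$, where
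$$H(y):=\min_{v\in\mathbb R^K}\Big\{\frac{\|v\|^2}2-\langle v,y\rangle+\sum_{i=1}^n\operatorname{clip}_{4\eta}\big(\langle v,\Phi_i(y)\rangle\big)\ :\ \max_{j\in J}|\langle v,\Phi_j(y)\rangle|\le\eta\Big\}.\tag{3}$$
Without the clipping and the constraint, this would be exactly the density of the original transcript.

**Theorem 3.** *Let $n\ge2$, $1\le m\le n$, $\beta\in(0,1/2]$, and*
$$\sigma^2\le\frac{\varepsilon^2}{2^{13}(1+N/m)\ln(n/\beta)}.$$
*Then Algorithm 2 is $\varepsilon$-semi-DP. For every $x_1,\dots,x_n$, the total variation distance between its output and the original transcript, averaged over $J$, is at most $3\beta$.*

### 2.4 Optimal Semi-DP Stochastic Convex Optimization

An SCO problem consists of a convex compact $\mathcal W\subset\mathbb R^d$ of diameter at most $D$ and a known loss $f(w,x)$ that is convex and $L$-Lipschitz in $w$. Let $F(w)=\mathbb E_{x\sim P}f(w,x)$. Let $\mathcal R_{\rm SCO}$ be the supremum, over such problems, of the minimax value of $\mathbb EF(\mathcal A(X))-\min_{\mathcal W}F$ among $(\varepsilon,\delta)$-semi-DP algorithms. Define $\Psi^+$ like $\Psi$, with $\frac{\ln(1+R)}R$ replaced by $\min\{1,\frac{\ln(en)}R\}$.

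**Theorem 4.** *Under the conditions of Theorem 1,*
$$c\,LD\sqrt{\Psi\Big(\ln\frac e{n\delta}\Big)}\le\mathcal R_{\rm SCO}\le C\,LD\sqrt{\Psi^+\Big(\ln\frac e\delta\Big)}.$$

For $\delta\le n^{-2}$, the two sides differ by a factor $O(\sqrt{\ln(en)})$. They have the same order when $R=O(1)$, and when $R\ge n^a$ for a fixed $a>0$. In the first setting of Corollary 2, the minimax excess risk is $\Theta(LD\sqrt{(\ln n)/n})$, while both baselines have excess risk $\Theta(LDn^{-1/3})$.

## 3 Conclusion

We determined the minimax rate of semi-DP mean estimation, and that of semi-DP SCO outside a narrow range of parameters. Public and private data can be polynomially more useful together than either is alone, even in the worst case. Two questions remain. Can these rates be attained in polynomial time? Can $\Psi^+$ be replaced by $\Psi$ in Theorem 4?

# Appendix

## A Related Work

**Lower bounds with public data:** The closest works are [LLHR24] and [UMBGA24], which follow the query release bounds of [BCM+20]. Theorem 1 explains the restrictions in their pure-DP results. When $m\lesssim N/d$ or $d\gtrsim N$, the new term in $\Psi$ gives no improvement in order. Setlur, Thaker and Ullman [STU25] prove lower bounds for Gaussian problems under distribution shift.

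**Benefits of public data:** Gains over both baselines were known for PAC learning [ABM19], query release [BCM+20], unbounded Gaussians [BKS22], and a specially constructed optimization problem [GHN+23]. Our gains hold in the worst case over all bounded distributions and all Lipschitz convex losses. Univariate estimation with personalized budgets is studied in [CMC23, DG26].

**From approximate to pure privacy:** Lin, Wang, Ma and Wang [LWMW25] purify approximate-DP algorithms without public data. Their conversion replaces $\ln(1/\delta)$ by roughly the output dimension. Theorem 3 uses public data to avoid any dependence on dimension, though it is not computationally efficient.

**Origins of the lower bound tools:** Lemma 6 is a standard distributional form of group privacy; compare [KV18]. Planting rare atoms follows [BD14]. The last case of Proposition 5 combines the Beta prior of [SU17] with the replication idea of [SU16]. Bounding public and private correlations separately is as in [UMBGA24, STU25].

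**Origins of the algorithmic tools:** $\mathsf{Coarse}$ is an exponential mechanism [MT07] modeled on the $K$-norm mechanism of [HT10], who also recurse on dimension. Nikolov [Nik23] used random projection and lifting for pure DP. Lemma 8 is a PAC-Bayes argument with Gaussian smoothing, as in [LS02, CG17]. Lemma 12 is the classical perceptron compression argument; compare [Zha02]. The lattice bound in Section B.2 resembles the coding interpretation of $\ell_1$ penalties in [BHLL08]. The stability argument in Section B.3 is that of [BFGT20].

## B Proofs for Section 2

### B.1 Optimal Semi-DP Mean Estimation

Since $\frac{\ln(1+R)}R\asymp\min\{1,\frac\ell R\}$, identity (2) gives
$$\Psi(\lambda)\asymp\frac1n+\psi(\lambda),\qquad\psi(\lambda):=\min\Big\{1,\ \frac1m,\ \frac d{N^2}\min\{d,\lambda,\kappa\}\Big\}.\tag{4}$$

#### B.1.1 Lower bound

Let $\lambda=\ln(e/(n\delta))\ge1$, so that $\delta/\varepsilon=e^{1-\lambda}/N$. For $W\in[-1,1]^d$ and $P$ on $\mathbb B^d$, put
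$$\mathcal E(W,P):=\frac{\|\mu_P\|_1-\langle W,\mu_P\rangle}{\sqrt d}.$$
This is the excess risk of $W/\sqrt d$ for the loss $-\langle w,x\rangle$ on the cube $[-d^{-1/2},d^{-1/2}]^d$. Every coordinate contributes a non-negative amount. We prove a statement that serves both Theorem 1 and Theorem 4.

**Proposition 5.** *There is a dimension $d'\le d$ with the following property. For every $(\varepsilon,\delta)$-semi-DP algorithm with output $W\in[-1,1]^{d'}$, some $P$ on $\mathbb B^{d'}$ satisfies $\mathbb E\,\mathcal E(W,P)\gtrsim\sqrt{1/n+\psi(\lambda)}$. Here $\mathcal E$ is taken in dimension $d'$.*

We need two lemmas.

**Lemma 6.** *Fix the public data, and let $\mathrm{TV}(P,P_0)\le q$. For every $(\varepsilon,\delta)$-semi-DP $\mathcal A$ and every event $E$,*
$$\Pr\nolimits_P(\mathcal A\in E)\le e^{2Nq}\big(\Pr\nolimits_{P_0}(\mathcal A\in E)+\delta/\varepsilon\big),$$
*where the subscript is the law of the i.i.d. private samples.*

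*Proof.* The function $h(X)=\Pr(\mathcal A(X)\in E)+\delta/(e^\varepsilon-1)$ changes by a factor at most $e^\varepsilon$ when one private sample changes. As a function of a single private sample, it therefore satisfies
$$\mathbb E_Ph-\mathbb E_{P_0}h\le q(\sup h-\inf h)\le q(e^\varepsilon-1)\mathbb E_{P_0}h.$$
Change the laws of the at most $n$ private samples one at a time, and use $\varepsilon\le e^\varepsilon-1\le2\varepsilon$. ∎

**Lemma 7.** *Let $N\ge300$ and $1\le k\le\lambda$, and let $v$ be uniform on $\{\pm1\}^k$. Given $v$, draw the private samples i.i.d. from $P_v$ and, independently, the public data set from a law $Q_v$. Suppose there are $P_0,Q_0$ such that, for all $v$,*
$$\mathrm{TV}(P_v,P_0)\le\frac k{200N},\qquad1+\chi^2(Q_v\|Q_0)\le e^{k/100}.$$
*Then every $(\varepsilon,\delta)$-semi-DP output $W\in[-1,1]^k$ satisfies $\mathbb E[k-\langle W,v\rangle]\ge k/60$.*

*Proof.* Let $E_v=\{\langle W,v\rangle>k/2\}$, and note that $\delta/\varepsilon\le e^{-k}/100$. By Lemma 6 and Cauchy–Schwarz,
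$$\Pr\nolimits_{P_v,Q_v}(E_v)\le e^{k/100}\Big(e^{k/200}\Pr\nolimits_{P_0,Q_0}(E_v)^{1/2}+e^{-k}/100\Big).$$
Under $(P_0,Q_0)$ the output is independent of $v$. By Hoeffding's inequality, $\Pr_{P_0,Q_0}(E_v)$ has average at most $e^{-k/8}$ over $v$. By Jensen's inequality, the left side then has average at most $1.01\,e^{(3/200-1/16)k}<0.964$. Finally, $k-\langle W,v\rangle$ is non-negative, and it is at least $k/2$ outside $E_v$. ∎

*Proof of Proposition 5.* It suffices to obtain the terms $1/n$ and $\psi=\psi(\lambda)$ separately.

For the first term, take $d'=1$ and signs with mean $\pm\gamma$, where $\gamma=1/(4\sqrt n)$. By Pinsker's inequality, the two $n$-fold products are within total variation $1/2$. The average excess risk is therefore at least $\gamma/2$.

For the second term, set $C_0=2\cdot10^5$, $C_1=26C_0^2$ and $N_0=3C_0^2$. We may assume $N\ge N_0$. Indeed, if $n\le N_0$, the first term is already a constant. If $n>N_0>N$, raise $\varepsilon$ to $N_0/n$. This only enlarges the class of algorithms, and the new $\psi$ is at least $\min\{1,1/m\}/N_0^2$.

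In each case below we draw $P$ at random and bound the average of $\mathcal E$.

**Case 1: $d\le N$ and $m\le N$.** Let
$$k=\lfloor\min\{d,\lambda,\kappa\}\rfloor,\qquad T=\lfloor d/k\rfloor,\qquad q=\frac k{400N}.$$
Let $M$ be the least odd integer with $M\ge N/d$. Then $R\le M\le3N/d$ and $TMq\le1$.

Take $T$ disjoint blocks of $k$ coordinates. For each block $t$, draw $v_{t,1},\dots,v_{t,M}\in\{\pm1\}^k$ as follows. Independently across blocks and coordinates, the $M$ signs in a coordinate are uniform conditioned on having sum $+1$ or $-1$. Thus $s_t:=\sum_jv_{t,j}$ lies in $\{\pm1\}^k$.

A sample from $P$ receives each label $(t,j)$ with probability $q$. It then equals $v_{t,j}/\sqrt k$ on block $t$ and zero elsewhere. With the remaining probability it is $0$. Writing $W_t$ for block $t$ of $W$,
$$\mathcal E(W,P)=\frac q{\sqrt{dk}}\sum_{t=1}^T\big(k-\langle W_t,s_t\rangle\big).\tag{5}$$

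Fix $t$, and let $U$ count the labels $(t,j)$ that no public sample receives. Since $qm\le\ell/200$,
$$\mathbb EU=M(1-q)^m\ge Me^{-2qm}\ge M(e+M)^{-1/100}\ge1/2.$$
Also $1-2q\le(1-q)^2$ gives $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Hence $\Pr(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\ge1/3$.

The public labels are independent of the vectors $v$. Condition on labels with $U>0$, and let $(t,j)$ be the first missing label in block $t$. Call a coordinate of this block *free* if $\sum_{j'\ne j}v_{t,j'}$ vanishes there. Coordinates are free independently with probability $(M+1)/(2M)\ge1/2$. So the number $k'$ of free coordinates is at least $k/2$ with probability at least $1/2$.

On that event, condition further on all vectors except $v_{t,j}$. The public data is now fixed. On the free coordinates, $v_{t,j}$ is uniform and equals $s_t$. On the others it is determined. Let $P_0$ be $P$ with atom $(t,j)$ moved to $0$. Then $\mathrm{TV}(P,P_0)\le q\le k'/(200N)$, so Lemma 7 applies to the free coordinates. Altogether,
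$$\mathbb E[k-\langle W_t,s_t\rangle]\ge\frac13\cdot\frac12\cdot\frac k{120}.$$
As $Tk\ge d/2$, (5) gives $\mathbb E\,\mathcal E\gtrsim\sqrt{dk}/N\gtrsim\sqrt\psi$.

**Case 2: $d\le N\le m$.** Here $\kappa\le2\ell$. Let
$$k=\lfloor\min\{d,\lambda,\ell\}\rfloor,\qquad T=\lfloor d/k\rfloor,\qquad q=\frac{k\sqrt{\min\{1,R\}}}{200N}.$$
Consider the $T2^k$ points that lie in $\{\pm1/\sqrt k\}^k$ on one block and vanish elsewhere. Draw $s_1,\dots,s_T\in\{\pm1\}^k$ independently and uniformly. The distribution $P$ spreads mass $1-Tq\ge1/2$ uniformly over these points. For each $t$, it adds mass $q$ at the point equal to $s_t/\sqrt k$ on block $t$. Identity (5) holds again.

Fix $t$ and condition on the other $s_{t'}$. Let $P_0$ be the average of $P$ over $s_t$. Then $\mathrm{TV}(P,P_0)\le q$ and $\chi^2(P\|P_0)\le2T2^kq^2$. Using $Tk\le d$, $2^k\le e+R$ and $md/N^2\le1/R$, we get
$$m\,\chi^2(P\|P_0)\le\frac{2k}{200^2}\cdot\frac{\min\{1,R\}(e+R)}R\le\frac k{100}.$$
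So Lemma 7 applies with $Q_v=P^m$ and $Q_0=P_0^m$. By (5),
$$(\mathbb E\,\mathcal E)^2\gtrsim\frac{dk}{N^2}\min\{1,R\}.$$
If $R\ge1$, this is $\gtrsim\psi$. If $R<1$, the right side is at least $1/(N+m)\ge1/(2m)\ge\psi/2$.

**Case 3: $d>N$, and either $m\ge N$ or $d\le C_1N$.** Apply Case 1 or 2 in dimension $d'=\lfloor N\rfloor$, and let $\kappa'$ be the corresponding value of $\kappa$. We have
$$\frac{d'^2}{N^2}\ge\frac14,\qquad\frac{d'\kappa'}{N^2}\ge\frac1{2m},\qquad\frac{d'\lambda}{N^2}\ge\frac\lambda{2N}.$$
The last quantity is at least $1/(2m)$ if $m\ge N$, and at least $d\lambda/(2C_1N^2)$ if $d\le C_1N$. So passing to $d'$ reduces $\psi$ by at most a constant factor.

**Case 4: $d>C_1N$ and $m\le N$.** Let
$$B=1+m+\frac{N^2}{d\lambda}\le3N,\qquad A=C_0B,\qquad T=\lceil A+2N/\lambda\rceil.$$
Draw $\theta\in[-1,1]^d$ with independent coordinates satisfying $(1+\theta_l)/2\sim\mathrm{Beta}(A/2,A/2)$. Given $\theta$, draw $v_1,\dots,v_T$ i.i.d. from the product distribution on $\{\pm1\}^d$ with mean $\theta$. A sample from $P$ is $v_t/\sqrt d$ for a uniform label $t$. With $\bar v=\frac1T\sum_tv_t$, we have $\mathcal E=(\|\bar v\|_1-\langle W,\bar v\rangle)/d$.

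The prior has $\mathbb E\theta_l^2=\frac1{A+1}$ and $\mathbb E\theta_l^4=\frac3{(A+1)(A+3)}$. By Jensen's and Hölder's inequalities,
$$\frac1d\mathbb E\|\bar v\|_1\ge\mathbb E|\theta_1|\ge\frac{(\mathbb E\theta_1^2)^{3/2}}{(\mathbb E\theta_1^4)^{1/2}}\ge\frac1{\sqrt{6A}}.\tag{6}$$
The posterior mean of $\theta$ is $T\bar v/(A+T)$, and $W$ is independent of $\theta$ given $v_1,\dots,v_T$. Therefore
$$\mathbb E\langle W,\bar v\rangle=\Big(\frac1A+\frac1T\Big)\sum_t\mathbb E\langle W,v_t-\theta\rangle.\tag{7}$$

Condition on the public labels. The at most $m$ labels that occur contribute at most $\mathbb E\|\sum_{t\text{ seen}}(v_t-\theta)\|_1\le d\sqrt m$ to the sum.

For a missing label $t$, condition also on $\theta$ and the other atoms. Let $P_0$ be $P$ with atom $t$ moved to $0$. Under $P_0$ the output is independent of $v_t$. Lemma 6, Hoeffding's inequality and $2N/T\le\lambda$ give
$$\Pr(\langle W,v_t-\theta\rangle>s)\le\min\{1,e^{2N/T-s^2/(2d)}\}+e/N.$$
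Integrating over $s\in[0,2d]$ yields $\mathbb E\langle W,v_t-\theta\rangle\le3\sqrt{d(1+N/T)}+2ed/N$. Thus
$$\frac1d\sum_t\mathbb E\langle W,v_t-\theta\rangle\le\sqrt m+3\sqrt{\frac{T(T+N)}d}+\frac{2eT}N.\tag{8}$$
From $T\le2A+2N/\lambda$, $B\le3N$, $d>C_1N$ and $N\ge N_0$, we obtain
$$\frac{T(T+N)}d\le\frac{8A^2+2AN}d+\frac{10N^2}{d\lambda}\le11B,\qquad\frac TN\le\frac{2C_0B}N+2\le4\sqrt B.$$
So (8) is at most $33\sqrt B$. Since $T\ge A$, (6) and (7) give
$$\mathbb E\,\mathcal E\ge\Big(\frac1{\sqrt{6C_0}}-\frac{66}{C_0}\Big)\frac1{\sqrt B}\gtrsim\sqrt\psi.\qquad∎$$

#### B.1.2 Upper bound

We work in the random-split model, with $x_i\in\mathbb B^d$ and $m\ge1$. For $s\ge1$ and $t>0$, let
$$p_s(y,t)=\frac1n\sum_{i=1}^n\Pr\nolimits_g(\langle y+sg,x_i\rangle>t),\qquad q_s(y,t)=\frac1m\sum_{j\in J}\Pr\nolimits_g(\langle y+sg,x_j\rangle>t).$$

**Lemma 8.** *Fix $s,t$ and $\beta\in(0,1/2]$. There is a random variable $Z=Z(J)\ge0$ with $\|Z\|_{L^2}\le2$ such that, for all $y$ with $\|y\|^2\le d$,*
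$$|p_s(y,t)-q_s(y,t)|\le2\beta\,q_s(y,t)+\frac2{\beta m}\Big(\frac d{2s^2}+Z\Big).$$

*Proof.* For $u\in\mathbb R^d$, let $p(u)$ and $q(u)$ be the fractions of indices in $[n]$ and in $J$ with $\langle u,x_i\rangle>t$. For $\gamma=\pm\beta$, put
$$h_\gamma(u)=m\big[\gamma(q(u)-p(u))-\gamma^2p(u)\big].$$
The moment generating function of a sum sampled without replacement is at most that of a sum sampled with replacement [Hoe63]. Together with $e^\gamma-1\le\gamma+\gamma^2$, this gives $\mathbb E_Je^{h_\gamma(u)}\le1$.

Let $Z_\gamma=\ln\mathbb E_ge^{h_\gamma(sg)}$ and $Z=\max\{0,Z_\beta,Z_{-\beta}\}$. By Markov's inequality, $\Pr(Z>z)\le2e^{-z}$, so $\|Z\|_{L^2}\le2$. The Donsker–Varadhan inequality for $\mathcal N(y,s^2I)$ against $\mathcal N(0,s^2I)$ gives $\mathbb E_gh_\gamma(y+sg)\le\|y\|^2/(2s^2)+Z$ for all $y$. Hence
$$|p_s-q_s|\le\beta p_s+\frac1{\beta m}\Big(\frac d{2s^2}+Z\Big).$$
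Now use $\beta p_s\le\beta q_s+\frac12|p_s-q_s|$. ∎

**Lemma 9.** *The deviation $\Delta:=\sup_{y\in\mathcal Y}|\widehat\mu(y)-\langle y,\bar x\rangle|$ satisfies $\|\Delta\|_{L^2}\lesssim\tau d/N$.*

*Proof.* Let $\Delta(t)=\sup_{y\in\mathcal Y}|p_1(y,t)-q_1(y,t)|$. We have
$$u-\operatorname{clip}_\tau(u)=\int_\tau^\infty\big(\mathbf 1\{u>t\}-\mathbf 1\{-u>t\}\big)\,dt.$$
Since $g$ and $\mathcal Y$ are symmetric, it follows that $\|\Delta\|_{L^2}\le2\int_\tau^\infty\|\Delta(t)\|_{L^2}\,dt$.

For $y\in\mathcal Y$, Markov's inequality shows that at most a fraction $2e^{-t^2/16}$ of $J$ has $\langle y,x_j\rangle>t/2$. Thus
$$q_s(y,t)\le2e^{-t^2/16}+e^{-t^2/(8s^2)}\le3e^{-t^2/(16s^2)}.$$
We derive two bounds. First, Lemma 8 with $s=1$ and $\beta=\min\{1/2,\sqrt{d/m}\,e^{t^2/32}\}$ gives
$$\|\Delta(t)\|_{L^2}\lesssim\sqrt{d/m}\,e^{-t^2/32}+d/m.\tag{9}$$
Second, for every $s\in[1,t]$,
$$\|\Delta(t)\|_{L^2}\lesssim e^{-t^2/(16s^2)}+d/(ms^2).\tag{10}$$
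If $t\ge2\sqrt d$, then (10) holds because $p_1,q_1\le e^{-t^2/8}$. Otherwise $d/s^2\ge1/4$. Adding independent symmetric noise at most halves an upper tail, so $p_1\le2p_s$ and $q_1\le2q_s$. Lemma 8 with $\beta=1/2$ then gives (10).

Put $\Lambda=\ln(e+N/d)$ and $\tau'=\max\{\tau,8\sqrt\Lambda\}$. Since $N/d=R(1+m/N)$,
$$\Lambda\le\ell+m/N\le(1+m/N)\ell=\kappa m/N.\tag{11}$$
So $\tau'=\tau$ if $m\le N$, and $\tau'\le\tau m/N$ otherwise. Integrating (9),
$$\int_\tau^{\tau'}\|\Delta(t)\|_{L^2}\,dt\lesssim\sqrt{\frac dm}\,e^{-2\kappa}+\frac{\tau d}N\lesssim\frac{\tau d}N.$$
The last step uses $e^{-2\kappa}\le R^{-1/2}$ and $\sqrt{d/(mR)}=(d/N)\sqrt{1+N/m}$.

For $t=\tau'u$ with $u\ge1$, apply (10) with $s^2=\tau'^2u^{3/2}/(64\Lambda)$, which lies in $[1,t^2]$. This gives
$$\int_{\tau'}^\infty\|\Delta(t)\|_{L^2}\,dt\lesssim\tau'\int_1^\infty\Big(e^{-4\Lambda\sqrt u}+\frac{d\Lambda}{m\tau'^2u^{3/2}}\Big)du\lesssim\tau'e^{-4\Lambda}+\frac{d\Lambda}{m\tau}.$$
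The first term is at most $\tau\sqrt\Lambda\,e^{-4\Lambda}\le\tau e^{-\Lambda}\le\tau d/N$. By (11), the second is at most $d\kappa/(N\tau)\le\tau d/N$. ∎

**Lemma 10.** *$\mathsf{Coarse}(x,J,\varepsilon)$ is $\varepsilon$-semi-DP, and its output satisfies $\mathbb E\|\widehat\theta-\bar x\|_*^2\lesssim d^2\kappa/N^2$.*

*Proof.* Changing a private sample leaves $\mathcal Y$ unchanged and changes $S$ by at most $2\tau/n$. The unnormalized density and its integral each change by a factor at most $e^{\varepsilon/2}$. This proves privacy.

Fix $J$ and let $b=N/(4\tau)$. We have $|S(\theta)-\|\theta-\bar x\|_*|\le\Delta$ for all $\theta$. Under the density proportional to $e^{-b\|u\|_*}$, the variable $b\|u\|_*$ has the $\mathrm{Gamma}(d,1)$ law. Hence
$$\Pr\big(b\|\widehat\theta-\bar x\|_*>r\mid J\big)\le e^{2b\Delta}\,2^de^{-r/2}.$$
It follows that $\mathbb E[\|\widehat\theta-\bar x\|_*^2\mid J]\lesssim\Delta^2+d^2/b^2$. Now apply Lemma 9. ∎

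**Proposition 11.** *Algorithm 1 is $\varepsilon$-semi-DP, and its output $\widetilde\theta$ satisfies $\mathbb E\|\widetilde\theta-\bar x\|^2\lesssim d\kappa/N^2$.*

*Proof.* **Privacy:** Step 1 is the Laplace mechanism. Otherwise, for fixed $G$, private samples enter only through two calls with budget $\varepsilon/2$ each. The claim follows by induction and composition.

**Error bound:** Let $\alpha(d,\varepsilon)=\sqrt{d\kappa}/N=\sqrt{\ln(e+R)/(mR)}$, abbreviated $\alpha$. We show by induction on $d$ that the root mean squared error is at most $A\alpha$, for an absolute constant $A\ge2^9$. In Step 1 it equals $\sqrt8\,d/N\le2^9\alpha$.

Suppose $d>2^{15}\ell$, so that $k\ge d/2^{13}\ge4\ell$. By the definition of $\rho$, every $u$ satisfies $\|u\|\le\|Gu\|+\rho\|u\|_*$. Apply this to $u=\widetilde\theta-\bar x$, and compare the objective of Step 5 at $\widetilde\theta$ and at $\bar x$. The triangle inequality gives
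$$\|\widetilde\theta-\bar x\|\le2\|G\bar x-z\|+2\rho\|\widehat\theta-\bar x\|_*.\tag{12}$$

*The second term.* Let $V=\{u:\|u\|_*\le1\}\subseteq\mathbb B^d$. For $g\sim\mathcal N(0,I_d)$, put
$$a(g)=\max\Big\{\frac{\|g\|}{\sqrt d},\ \frac1m\sum_{j\in J}e^{\langle g,x_j\rangle^2/4}\Big\}\ge1.$$
By convexity, $e^{w/a^2}\le1+e^w/a$ for $w\ge0$ and $a\ge1$. So $g/a(g)\in\mathcal Y$. Thus $V$ has Gaussian width
$$\omega(V):=\mathbb E\sup_{u\in V}\langle g,u\rangle\le\mathbb Ea(g)\le1+\sqrt2.$$
The matrix deviation inequality [LMPV17] states that, for $V\subseteq\mathbb B^d$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{u\in V}\big|\|Gu\|-\|u\|\big|\le C(\omega(V)+t)/\sqrt k.$$
Hence $\mathbb E[\rho^2\mid J]\lesssim1/k$. Given $J$, the variables $\rho$ and $\widehat\theta$ are independent. Halving $\varepsilon$ does not increase $\kappa$. So Lemma 10 gives
$$\mathbb E\big[\rho^2\|\widehat\theta-\bar x\|_*^2\big]\lesssim\frac1k\cdot\frac{d^2\kappa}{N^2}\lesssim\alpha^2.$$

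*The first term.* Write $G\bar x=\frac1n\sum_ix_i'+\frac1n\sum_ir_i$. Gaussian concentration gives $\Pr(\|Gx_i\|>2+t)\le e^{-k(1+t)^2/2}$, and so $\mathbb E\|r_i\|^2\le2e^{-k/2}\le2/R$. Since $J$ is independent of $G$,
$$\mathbb E\Big\|\frac1m\sum_{j\in J}r_j-\frac1n\sum_ir_i\Big\|^2\le\frac2{mR}\le2\alpha^2.$$
In the recursive call, $R$ is replaced by $\frac{(N/2)^2}{k(N/2+m)}\ge2^{10}R$. The function $\ln(e+R)/R$ is decreasing, so
$$\alpha(k,\varepsilon/2)^2\le\frac{1+10\ln2}{2^{10}}\,\alpha^2\le\frac{\alpha^2}{64}.$$
Applying the induction hypothesis conditionally on $G$ gives $(\mathbb E\|G\bar x-z\|^2)^{1/2}\le A\alpha/4+\sqrt2\,\alpha$.

By (12), the root mean squared error is at most $A\alpha/2+C\alpha$, where $C$ does not depend on $A$. Take $A\ge2C$. ∎

*Proof of Theorem 1.* **Lower bound:** Embed $\mathbb B^{d'}$ from Proposition 5 in $\mathbb B^d$. Let $W$ be the vector of signs of the first $d'$ coordinates of $\mathcal A(X)$. A wrong sign in coordinate $l$ forces an error of at least $|\mu_{P,l}|$ there. Hence $\mathcal E(W,P)\le2\|\mathcal A(X)-\mu_P\|$. Now use Proposition 5, Jensen's inequality and (4).

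**Upper bound:** We have $\mathbb E\|\bar x-\mu_P\|^2\le1/n$. The zero estimator attains the term $1$ in $\psi$, and the public mean attains $1/m$. The Laplace and Gaussian mechanisms attain $d^2/N^2$ and $d\ln(e/\delta)/N^2$. Proposition 11 attains $d\kappa/N^2$.

Finally, $\delta\le n^{-2}$ implies $\ln(e/\delta)\le2\ln(e/(n\delta))$. ∎

### B.2 Pure Semi-DP Simulation of Gaussian Mechanisms

**Lemma 12.** *Let $n\ge2$ and $\beta\in(0,1)$, and fix vectors $\Phi_1,\dots,\Phi_n$ of norm at most $\sigma$. With probability at least $1-\beta$ over $J$, for all vectors $h$ and all $s>0$,*
$$\#\Big\{i:\langle h,\Phi_i\rangle\ge\max_{j\in J}\langle h,\Phi_j\rangle+s\Big\}\le\frac{16\sigma^2\|h\|^2}{s^2}\cdot\frac nm\ln\frac n\beta.$$

*Proof.* Let $\mathcal H_k$ be the family of sets $\{i:\langle u,\Phi_i\rangle\ge\langle u,\Phi_l\rangle\}$, where $l\in[n]$ and $u$ is a sum of $k$ differences $\Phi_i-\Phi_j$. Then $|\mathcal H_k|\le n^{3k}$. A fixed set of size greater than $4k\frac nm\ln\frac n\beta$ misses $J$ with probability at most $(\beta/n)^{4k}$. Moreover, $\sum_{k\ge1}n^{3k}(\beta/n)^{4k}\le\beta$. So with probability at least $1-\beta$, for every $k$, each set in $\mathcal H_k$ that misses $J$ has size at most $4k\frac nm\ln\frac n\beta$.

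Suppose the set $I$ in the statement is non-empty. Start from $u=0$. While some $i\in I$ and $j\in J$ satisfy $\langle u,\Phi_i-\Phi_j\rangle\le0$, add $\Phi_i-\Phi_j$ to $u$. After $k$ steps, $\|u\|^2\le4\sigma^2k$ and $\langle u,h\rangle\ge ks$. The process therefore stops after $1\le k\le4\sigma^2\|h\|^2/s^2$ steps. At that point, $\{i:\langle u,\Phi_i\rangle\ge\min_{l\in I}\langle u,\Phi_l\rangle\}$ belongs to $\mathcal H_k$, contains $I$ and misses $J$. ∎

*Proof of Theorem 3.* Write $\Phi_i=\Phi_i(y)$ and $\xi=\xi(y)=y-\sum_i\Phi_i$. The original transcript has density $p(y)=(2\pi)^{-K/2}e^{-\|\xi\|^2/2}$. The hypothesis on $\sigma$ gives
$$e^{-\eta^2/(8\sigma^2)}\le\Big(\frac\beta n\Big)^4,\qquad\frac{16\sigma^2}\eta\cdot\frac nm\ln\frac n\beta\le\frac12.\tag{13}$$
The function $H$ is finite. It is measurable because the feasible set in (3) is convex with non-empty interior, so the minimum equals an infimum over rational $v$.

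**Normalizing constant:** We claim that, for all data sets and all $J$,
$$Z_J:=(2\pi)^{-K/2}\int e^{H(y)}\,dy\le e^\beta.$$
Fix $y$, and let $\gamma=\eta/(2\sigma^2)$. Choose $a\in\gamma\mathbb Z^n$ to minimize $\frac12\|\xi-\sum_ia_i\Phi_i\|^2+\frac\eta2\|a\|_1$, and put $v=\xi-\sum_ia_i\Phi_i$. Changing $a_i$ by $\pm\gamma$ cannot lower this objective. Therefore
$$|\langle v,\Phi_i\rangle|\le\frac\eta2+\frac{\gamma\sigma^2}2\le\eta\quad\text{for all }i.$$
If $a_i\ne0$, moving $a_i$ toward zero also shows that
$$\operatorname{sign}(a_i)\langle v,\Phi_i\rangle\ge\frac\eta2-\frac{\gamma\sigma^2}2=\frac\eta4.$$
So $v$ is feasible in (3), no term is clipped at $v$, and
$$H(y)\le\frac{\|v\|^2}2-\langle v,\xi\rangle=-\frac{\|v\|^2}2-\sum_ia_i\langle v,\Phi_i\rangle\le-\frac{\|v\|^2}2-\frac\eta4\|a\|_1.$$
Consequently, for every $y$,
$$e^{H(y)}\le\sum_{a\in\gamma\mathbb Z^n}e^{-\eta\|a\|_1/4}\exp\Big(-\frac12\Big\|y-\sum_i(1+a_i)\Phi_i(y)\Big\|^2\Big).$$
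For fixed $a$, the last factor is $(2\pi)^{K/2}$ times the density of the transcript obtained by giving sample $i$ weight $1+a_i$ in every round. Integrating and using (13),
$$Z_J\le\Big(1+2\sum_{k\ge1}e^{-k\eta^2/(8\sigma^2)}\Big)^n\le\exp\big(4n(\beta/n)^4\big)\le e^\beta.$$

**Privacy:** For fixed $y$, changing a private sample leaves the feasible set of (3) unchanged. It changes one clipped term, by at most $8\eta=\varepsilon/2$. Hence $H(y)$ and $\ln Z_J$ each change by at most $\varepsilon/2$.

**Accuracy:** Draw $y\sim p$ independently of $J$. Call $(y,J)$ *good* if $|\langle\xi,\Phi_i\rangle|\le\eta$ for all $i$ and the conclusion of Lemma 12 holds for $\Phi_1(y),\dots,\Phi_n(y)$.

The sum $\langle\xi,\Phi_i\rangle=\sum_t\langle\xi_t,\phi_t(x_i;y_{<t})\rangle$ has conditionally centered Gaussian increments with variances at most $\sigma_t^2$. So the first condition fails with probability at most $2ne^{-\eta^2/(2\sigma^2)}\le\beta$. Given $y$, the second fails with probability at most $\beta$.

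Let $(y,J)$ be good, let $v$ be feasible in (3), and put $h=v-\xi$. Since $\operatorname{clip}_{4\eta}(u)\ge u-(u-4\eta)_+$, the objective at $v$ is at least
$$-\frac{\|\xi\|^2}2+\frac{\|h\|^2}2-\sum_i\big(\langle h,\Phi_i\rangle-3\eta\big)_+.$$
For $j\in J$ we have $\langle h,\Phi_j\rangle\le2\eta$. Lemma 12 and (13) therefore give
$$\sum_i\big(\langle h,\Phi_i\rangle-3\eta\big)_+=\int_\eta^\infty\#\{i:\langle h,\Phi_i\rangle\ge2\eta+s\}\,ds\le\frac{\|h\|^2}2.$$
Thus $H(y)\ge-\|\xi\|^2/2$. On good pairs, the output density of Algorithm 2 is then at least $e^{-\beta}p(y)$. The average total variation distance is at most $1-e^{-\beta}(1-2\beta)\le3\beta$. ∎

### B.3 Optimal Semi-DP Stochastic Convex Optimization

*Proof of Theorem 4.* By rescaling, it suffices to treat constant $L$ and $D$.

**Lower bound:** Proposition 5 concerns a $1$-Lipschitz linear loss on a cube of diameter $2$. The claim follows from it and (4).

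**Upper bound:** Let $L=D=1$ and $n\ge2$; the case $n=1$ is trivial. Three of the required bounds are known. Any point has excess risk at most $1$. One pass of stochastic gradient descent on the public data has expected excess risk $O(1/\sqrt m)$. There is an $\varepsilon$-DP algorithm with expected excess population risk $O(1/\sqrt n+d/N)$ for all convex Lipschitz losses ([GTU23]; see also [LLHR24]).

For the other two bounds, we show that for each $\sigma>0$, some $\sigma$-Gaussian query algorithm has expected excess risk $O(\alpha)$, where
$$\alpha=\frac1{\sqrt n}+\frac{\sqrt d}{n\sigma}.$$
Let $T=n^2$ and $\gamma=1/(\alpha T)$, and let $\nabla f$ denote a subgradient of norm at most $1$. Start from a fixed $w_1\in\mathcal W$. Use the queries $\phi_t(x)=\sigma\nabla f(w_t,x)/\sqrt T$ and the updates
$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\gamma\frac{\sqrt T}{n\sigma}\,y_t\Big).$$
Return $\bar w=\frac1T\sum_{t\le T}w_t$.

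Let $\widehat F$ be the empirical loss and $w^*$ a minimizer of $F$. Each update uses an unbiased estimate of a subgradient of $\widehat F$, with second moment at most $1+dT/(n\sigma)^2$. The standard analysis of projected subgradient descent gives
$$\mathbb E[\widehat F(\bar w)-\widehat F(w^*)]\le\frac1{2\gamma T}+\frac\gamma2\Big(1+\frac{dT}{n^2\sigma^2}\Big)\le\frac32\alpha.$$

Now run the algorithm with the same noise on two data sets that differ in one sample. Let $b_t$ be the distance between the iterates. Projection is non-expansive, and the subgradients of the $n-1$ shared losses are monotone. Hence
$$b_{t+1}^2\le b_t^2+4\gamma^2+4\gamma b_t/n.$$
So $b=\max_tb_t$ satisfies $b^2\le4\gamma^2T+4\gamma Tb/n$, and therefore
$$b\le2\gamma\sqrt T+\frac{4\gamma T}n=\frac6{\alpha n}\le6\alpha.$$
Replacing one sample by an independent copy and using Lipschitz continuity gives $\mathbb E[F(\bar w)-\widehat F(\bar w)]\le6\alpha$. Since $\mathbb E\widehat F(w^*)=F(w^*)$, the expected excess risk is at most $8\alpha$.

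For $\delta>0$, take $\sigma=\varepsilon/(4\sqrt{\ln(e/\delta)})$. By [BS16], the algorithm satisfies $2\sigma^2$-zero-concentrated DP, which implies $(2\sigma^2+2\sqrt{2\sigma^2\ln(1/\delta)},\delta)$-DP. It is therefore $(\varepsilon,\delta)$-DP, and $\alpha^2\lesssim1/n+d\ln(e/\delta)/N^2$.

For $m\ge1$, apply Theorem 3 with $\beta=1/n$ and the largest permitted $\sigma$, and compute $\bar w$ from the simulated transcript. The result is $\varepsilon$-semi-DP. Excess risk is bounded by $1$, so the simulation adds at most $3/n$ to its expectation. Finally,
$$\alpha^2\lesssim\frac1n+\frac{d(1+N/m)\ln n}{N^2}=\frac1n+\frac{\ln n}{mR}.$$
Choosing the best of these five algorithms proves the theorem. ∎

## C Limitations

**Remaining gaps:** Theorem 4 leaves a factor of up to $\sqrt{\ln n}$ when $1\ll R\le n^{o(1)}$. For $n^{-1-o(1)}\le\delta\le1/n$, the bounds in Theorems 1 and 4 can also differ, because one involves $\ln(e/(n\delta))$ and the other $\ln(e/\delta)$.

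**Scope of the algorithms:** We do not give polynomial-time implementations, and we have not optimized constants. Privacy holds for all data sets. Accuracy requires that the public and private samples come from the same distribution, or from a random split of one data set.
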